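\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newenvironment{proofs}[1][Proof]{\noindent{\bf #1.}\hspace*{1em}}{\hfill$\Box$\bigskip}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\edge}{\mathit{edge}}

\title{Favorites or a Screened Dictator: Who Survives Candidate Deletion in Random Ranked Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
An election's chair may try to block the winner by deleting other candidates. Approval voting is immune to this attack. We ask how much of that protection ranked ballots can give. Call a unique winner \emph{$\delta$-secure} if it survives every deletion of at most $\delta m$ of the $m$ candidates. We consider random elections in which each voter's valuation of each candidate is drawn independently from its own density on the unit interval, the densities being uniformly Lipschitz and bounded above and below. Impartial culture is a special case.

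We prove an Arrow-type theorem that assumes no axiom about the voting system. For each $\varepsilon>0$ there is an $R=\exp(O(1/\delta^2))$, independent of the numbers of voters and candidates, such that for every ranked system and every $1\le s\le m$ the following holds except with probability $\varepsilon$. If there is a $\delta$-secure winner, then either it is among at most $sR$ favorites fixed before the vote, or it is one fixed voter's first choice (or, throughout, that voter's last choice) from a shortlist of at least $s$ candidates determined by the other ballots. For neutral systems under impartial culture with $m\ge R$, no favorites are needed and the shortlist has at least $m/R$ members. For anonymous systems with two or more identically distributed voters, $R$ favorites suffice and no dictator is needed. The exponent $1/\delta^2$ is optimal as $\delta\to0$.
\end{abstract}

\section{Introduction}

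Voting is used to choose among political candidates, and also among plans, proposals, and search results. In the latter settings the alternatives may be very numerous, and whoever runs the election can usually drop a few of them without attracting notice. One would like the winner not to depend on such omissions.

Bartholdi, Tovey, and Trick~\cite{BTT} began the study of electoral control, asking when a chair can make a given candidate win. Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR} introduced \emph{destructive} control, where the chair needs only to stop a given candidate. For destructive control by deleting candidates, their three systems offer three kinds of protection. Plurality is resistant, meaning that the chair's problem is NP-complete, but this is a worst-case guarantee. Condorcet voting is immune, but it may elect nobody. Approval voting is immune and always elects someone, but it does not use rankings. Much later work has broadened worst-case resistance~\cite{Hybrid,Llull,EFRS}.

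In this paper we ask which winners a ranked system can actually protect. We make the system's task easy in two ways. The chair may delete only a small fraction $\delta$ of the candidates, and the system need succeed only in most elections, or even just in a noticeable share of them.

Two methods suggest themselves. A system can restrict its attention to a few \emph{favorites} named in advance, or it can obey a dictator. The dictatorship can also be softened: The other voters screen the candidates, and the dictator chooses among those who pass. Our main result, Theorem~\ref{thm:main}, says that in random elections with independent, smoothly distributed valuations, \emph{favorites and one screened dictator account for all protected winners}, up to an arbitrarily small probability. Nothing is assumed about the system, and the bounds do not depend on the number of voters.

We also determine how much power the other voters can have. Under impartial culture, with many voters and candidates, a neutral system can usually protect its winner while letting those voters reject all but an $\exp(-\Theta(1/\delta^2))$ fraction of the field, and it can let them go no further. The remaining choice belongs to one person. Table~\ref{tab:results} summarizes the results.

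\begin{table}[t]
\footnotesize\centering
\begin{tabular}{||l|l|l||}
\hline\hline
System & Elections & Who can be a $\delta$-secure winner \\ \hline\hline
Approval, Condorcet & all & every unique winner~\cite{HHR} \\ \hline
Ranked, arbitrary & smooth culture & \textbf{one of $sR$ favorites, or a dictator's} \\
 & & \textbf{choice from a shortlist of size $\ge s$} \\ \hline
Ranked, neutral & impartial culture, & \textbf{a dictator's choice from} \\
 & $m\ge R$ & \textbf{a shortlist of size $\ge m/R$} \\ \hline
Ranked, anonymous & smooth culture, $n\ge2$ & \textbf{one of $R$ favorites} \\
 & identically distributed voters & \\ \hline\hline
\end{tabular}
\caption{Boldface entries are proven here. They hold except with probability $\varepsilon$, with $R=\exp(O(1/\delta^2))$, for $m$ candidates and $n$ voters.\label{tab:results}}
\end{table}

The closest earlier results are of two kinds. The first descends from the theorems of Arrow~\cite{Arrow} and Wilson~\cite{Wilson}. Dutta, Jackson, and Le Breton~\cite{DJL} proved that, when candidates do not vote, a single-valued unanimous system that is never affected by the withdrawal of a loser is a dictatorship. This requires stability in every election, and it does not say that failures are frequent. The second kind consists of the quantitative Arrow theorems of Kalai~\cite{Kalai}, Mossel~\cite{Mossel}, and Keller~\cite{Keller}. These do speak of random elections, but they assume independence of irrelevant alternatives, which ties the outcome to two-candidate contests. Our hypothesis concerns only elections that retain a $1-\delta$ fraction of the candidates. Under that hypothesis the familiar conclusion, closeness to an ordinary dictatorship, is false even for neutral systems (Theorem~\ref{thm:tight}). General results on random elections are also known for manipulation~\cite{MR} and for operations on votes~\cite{Xia}, but there the candidate set stays fixed.

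The proof has the outline of a classical proof of Arrow's theorem: We locate a small group of powerful voters and then reduce it to one voter. Here the first stage uses isoperimetry and entropy. The starting point, that two nearby distributions cannot be told apart once an adversary edits a few samples, is standard in robust statistics~\cite{DK}. Concentration of measure has likewise been used to obtain tampering attacks in learning theory~\cite{MDM}.

The lesson for someone choosing a voting system is that the immunity of approval voting owes much to its ballots. In our model, when the race is open to many candidates, a ranked system can usually protect its winner only by handing the final choice to a single voter.

\section{Preliminaries}

An \emph{election} $(C,V)$ consists of a set $C$ of $m$ candidates and a list $V$ of $n$ ballots, each a strict linear order of $C$. For $C'\subseteq C$, the election $(C',V)$ uses the induced orders. A \emph{ranked voting system} is any function that maps each election to a possibly empty subset of its candidates, the winners. It is \emph{anonymous} if reordering the ballots never changes the winners, and \emph{neutral} if renaming the candidates renames the winners accordingly. We write $\|S\|$ for the cardinality of $S$ and $|J|$ for the length of an interval $J$.

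\begin{definition}
Let $\Gamma\ge1$. A \emph{$\Gamma$-smooth culture} gives, for each candidate $a$ and voter $i$, a probability density $g_{a,i}$ on $(0,1)$ that takes values in $[1/\Gamma,\Gamma]$ and has Lipschitz constant at most $\Gamma$. A random election is formed by drawing all the \emph{positions} $X_{a,i}\sim g_{a,i}$ independently. Voter $i$ ranks the candidates by increasing $X_{a,i}$.
\end{definition}

The system sees only the rankings. If all densities are uniform we get \emph{impartial culture}, in a representation that is customary when there are many candidates (see, e.g.,~\cite{LQWX}). In general, candidates may differ in quality and voters may differ in their leanings. We write $X_a=(X_{a,1},\dots,X_{a,n})$ and denote its law by $\mu_a$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use two published inequalities.
\begin{description}
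\item[Gaussian isoperimetry~\cite{Borell,ST}.] If a subset of $\mathbb{R}^n$ has standard Gaussian measure $r$, then its Euclidean $u$-neighborhood has measure at least $\Phi(\Phi^{-1}(r)+u)$.
\item[Concentration in product spaces~{\cite[Section 2.1]{Tal}}.] If $X$ has $N$ independent components and $\Pr[X\in\mathcal{E}]=q>0$, then the Hamming distance from $X$ to $\mathcal{E}$ is at least $k$ with probability at most $q^{-1}\exp(-k^2/N)$.
\end{description}
Relative entropy, with natural logarithms, is denoted by $\KL(\cdot\,\|\,\cdot)$. We use its chain rule, its convexity, and Pinsker's inequality~\cite{CT}. We also use that total variation distance is at most the Hellinger distance $(\int(\sqrt g-\sqrt h)^2)^{1/2}$, whose square is subadditive over products.

\section{Results}\label{sec:results}

\subsubsection*{Destructive Control by Deleting Candidates}

The attack is that of~\cite{HHR}.
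\begin{description}
\item[Given:] An election $(C,V)$, a candidate $c\in C$, and a budget $k$.
\item[Question:] Does $c$ fail to be the unique winner of $(C-D,V)$ for some $D\subseteq C-\{c\}$ with $\|D\|\le k$?
\end{description}

\begin{definition}
If the answer is No for $k=\lfloor\delta m\rfloor$, then $c$ is a \emph{$\delta$-secure winner} of $(C,V)$.
\end{definition}

Since $D$ may be empty, an election has at most one $\delta$-secure winner. In a system that is immune to the attack, every unique winner is secure.

\begin{definition}
A \emph{screened dictatorship of size $s$} is given by a voter $i$, a direction (``first'' or ``last''), and a function that maps the ballots of the voters other than $i$ to a \emph{shortlist} $S\subseteq C$ with $\|S\|\ge s$. Its \emph{choice} is the member of $S$ whom $i$ ranks first or, respectively, last.
\end{definition}

As in Wilson's theorem, the direction ``last'' is needed because we do not assume unanimity. The size measures the dictator's power. Under impartial culture, the expected rank of the choice on the dictator's ballot, counted from the relevant end, is at most $(m+1)/(s+1)$. Our main result is:

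\begin{theorem}\label{thm:main}
For all $\varepsilon\in(0,1)$ and $\Gamma\ge1$ there is a constant $K$ with the following property. Take any ranked voting system, any $\Gamma$-smooth culture with $m$ candidates and $n$ voters, any $\delta\in(0,1]$, and any real $s\in[1,m]$. Let $R=\exp(K/\delta^2)$. Then there are a set $N$ of at most $sR$ candidates and a screened dictatorship of size $s$ such that, with probability at least $1-\varepsilon$, one of the following holds:
\begin{enumerate}
\item there is no $\delta$-secure winner;
\item the $\delta$-secure winner belongs to $N$; or
\item the $\delta$-secure winner is the choice of the screened dictatorship.
\end{enumerate}
\end{theorem}

The members of $N$ are the \emph{favorites}. They and the screened dictatorship are fixed before the ballots are drawn. The theorem does not assume that secure winners are common, so it also describes a system that protects its winner in just one election out of a hundred.

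Each of the two basic symmetry axioms removes one of the two ways of protecting a winner.

\begin{corollary}\label{cor:neutral}
For each $\varepsilon\in(0,1)$ there is a $K$ with the following property. Let $\delta\in(0,1]$ and $m\ge R=\exp(K/\delta^2)$. For every neutral ranked system and every $n$ there is a screened dictatorship of size $m/R$ such that, under impartial culture, the probability that there is a $\delta$-secure winner other than its choice is at most $\varepsilon$.
\end{corollary}

So, except with probability $2\varepsilon$, a secure winner lies in the first $R/\varepsilon$ places (or the last $R/\varepsilon$ places) of one fixed voter's ballot. This number of places grows with neither $m$ nor $n$.

\begin{corollary}\label{cor:anonymous}
For all $\varepsilon\in(0,1)$ and $\Gamma\ge1$ there is a $K$ with the following property. Take any anonymous ranked system, any $\delta\in(0,1]$, and any $\Gamma$-smooth culture in which $n\ge2$ and $g_{a,i}$ does not depend on $i$. Then there is a set $N$ of at most $\exp(K/\delta^2)$ candidates such that the probability that there is a $\delta$-secure winner outside $N$ is at most $\varepsilon$.
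\end{corollary}

Favorites and screening are both needed, and on the scale stated.

\begin{theorem}\label{thm:tight}
For each $\varepsilon\in(0,1)$ there is a $\kappa>0$ such that for each $\delta\in(0,\kappa]$, with $R_0=\exp(\kappa/\delta^2)$, there are two polynomial-time ranked systems with the following properties under impartial culture, for all sufficiently large $m$ and $n$. Each has a $\delta$-secure winner with probability at least $1-\varepsilon$. Moreover:
\begin{enumerate}
\item The first is anonymous, and no candidate is its unique winner with probability more than $1/R_0$.
\item The second is neutral, and for each screened dictatorship of size $m/R_0$, the probability that the dictatorship's choice is the system's unique winner is at most $\varepsilon$.
\end{enumerate}
\end{theorem}

Thus for $\varepsilon<1/3$ the exponent $1/\delta^2$ is optimal in both corollaries. It is also optimal in Theorem~\ref{thm:main}: For the second system and $s=m/R_0$, neutrality forces $\|N\|\ge(1-3\varepsilon)sR_0$.

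\subsubsection*{Destructive Control by Partition of Candidates}

Suppose that deleting $D$ stops $c$. Then in the Ties-Eliminate model of~\cite{HHR}, where only a unique winner advances from a subelection, the partition $(C-D,D)$ removes $c$ in the first round. This holds with or without run-off. So Theorem~\ref{thm:main} and its corollaries also describe the winners who withstand either of these attacks, even if the chair must keep the second part of the partition to size at most $\delta m$.

\section{Proofs}

We first translate security into a geometric condition on the positions at which a candidate can win. We then show that, except for the favorites, these positions are close to one end of one voter's ballot. Next we build the shortlist, and finally we prove optimality.

\subsection{From Elections to Traps}\label{sec:traps}

Fix a system, a $\Gamma$-smooth culture, and $\delta\in(0,1]$, and write ``secure'' for ``$\delta$-secure.'' In Sections~\ref{sec:traps} and~\ref{sec:geometry} we assume
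\begin{equation}\label{eq:large}
\delta^2m\ge16\ln(4m^4).
\end{equation}
Put
\[
\rho=\frac{\delta}{32\Gamma^2},\qquad L=\frac1{\rho^2},\qquad \sigma=\frac{\rho^2}{4}.
\]

A \emph{point} is a tuple $x=(x_0,x_1,\dots,x_n)\in C\times(0,1)^n$, and $x_0$ is its \emph{name}. The point of candidate $a$ in a random election is $(a,X_a)$. Let $\lambda$ be the measure on points that equals $\mu_a$ on the points named $a$. Thus $\lambda(Y)$ is the expected number of candidates whose points lie in $Y$.

A pair $(x,y)$ of points is \emph{generic} if $x_i\ne y_i$ for every voter $i$. Almost all pairs are generic. For such a pair, $x_i$ and $y_i$ cut $(0,1)$ into three intervals. Call their lengths, from left to right, $\ell_{i,1},\ell_{i,2},\ell_{i,3}$. Two generic pairs $(x,y)$ and $(x',y')$ are \emph{similar} if $x_0=x'_0$, $y_0=y'_0$, and for every voter $i$ we have $x_i<y_i$ exactly when $x'_i<y'_i$. Their \emph{distance} is then
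\[
\Bigl(\sum_{i=1}^n\sum_{r=1}^3\bigl(\sqrt{\ell_{i,r}}-\sqrt{\ell'_{i,r}}\,\bigr)^2\Bigr)^{1/2}.
\]

Let $\pi(x)$ be the probability that $x_0$ is the secure winner, given that its point is $x$. Then
\begin{equation}\label{eq:density}
\Pr[\text{there is a secure winner and its point is in }Y]=\int_Y\pi\,d\lambda\le\lambda(Y).
\end{equation}
For a generic pair with distinct names, let $\pi(x,y)$ be the probability that $x_0$ is the secure winner, given that the points of $x_0$ and $y_0$ are $x$ and $y$. Both functions are continuous, since the densities are bounded. The set of points that \emph{block} $x$ is
\[
B_x=\{y\mid y_0=x_0\}\cup\{y\mid \pi(x,y)\text{ is defined and }\pi(x,y)\le\pi(x)/m^2\}.
\]

\begin{lemma}\label{lem:block}
Given that the point of $x_0$ is $x$, the probability that $x_0$ is the secure winner and some other candidate's point lies in $B_x$ is at most $\pi(x)/m$. Also, if $\pi(x)>0$ then $\lambda(B_x)\le1+\ln(2/\pi(x))$.
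\end{lemma}

\begin{proofs}
The first claim is a union bound over the other candidates. It implies that with probability at least $\pi(x)/2$, no other candidate's point lies in $B_x$. By independence, the latter probability is at most $\exp(1-\lambda(B_x))$.
\end{proofs}

The next lemma is the only place where the chair acts.

\begin{lemma}\label{lem:conflict}
Let $x_0\ne y_0$ and $\pi(x),\pi(y)\ge m^{-2}$. If $(x,y')$ and $(x',y)$ are similar and at distance less than $2\rho$, then $y'\in B_x$ or $x'\in B_y$.
\end{lemma}

\begin{proofs}
Suppose not. Then $\pi(x,y')$ and $\pi(y,x')$ both exceed $m^{-4}$. Let $\psi_i$ be the increasing bijection of $(0,1)$ that maps $x_i$ to $x'_i$ and $y'_i$ to $y_i$ and is linear on each of the three intervals. Let $\psi=(\psi_1,\dots,\psi_n)$, and let $d_i^2$ be voter $i$'s contribution to the squared distance. Then $\int(1-\sqrt{\psi_i'})^2=d_i^2$, and $|\psi_i(u)-u|\le2d_i$ for all $u$.

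For $g=g_{a,i}$, the density of $\psi_i^{-1}(X_{a,i})$ is $(g\circ\psi_i)\psi_i'$. The function $\sqrt g$ is at most $\Gamma^{1/2}$ and has Lipschitz constant at most $\Gamma^{3/2}/2$. So the Hellinger distance between $g$ and $(g\circ\psi_i)\psi_i'$ is at most $\Gamma^{3/2}d_i+\Gamma^{1/2}d_i\le2\Gamma^2d_i$. Hence the laws of $X_a$ and $\psi(X_a)$ are at total variation distance at most $4\Gamma^2\rho=\delta/8$.

Independently for each of the $m-2$ other candidates $a$, couple $X_a,X'_a\sim\mu_a$ so that $X'_a=\psi(X_a)$ except with probability at most $\delta/8$. With probability at least $3/4$ there are at most $\delta m/2$ exceptions.

Let $\mathcal{E}$ be the set of tie-free placements of these $m-2$ candidates that, together with $(x,y')$, make $x_0$ secure. Let $\mathcal{E}'$ be the set of those that, together with $(x',y)$, make $y_0$ secure. By concentration and~(\ref{eq:large}), with probability at least $3/4$ the placement $(X_a)_a$ can be brought into $\mathcal{E}$ by moving at most $\delta m/4$ candidates. The same holds for $(X'_a)_a$ and $\mathcal{E}'$.

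These three events can occur together. So there are $Z\in\mathcal{E}$ and $Z'\in\mathcal{E}'$ such that $Z'_a=\psi(Z_a)$ for all but at most $\delta m$ candidates $a$. Delete those candidates from both elections. Since each $\psi_i$ is increasing, the two resulting elections are identical. By security, both $x_0$ and $y_0$ are the unique winner of that election, a contradiction.
\end{proofs}

Say that $x$ \emph{traps} $y$ if $(x,y)$ is generic and $y'\in B_x$ whenever $(x,y')$ is similar to $(x,y)$ and at distance less than $\rho$ from it. In particular, $y\in B_x$. The relation is measurable, because its failure is an open condition on generic pairs.

\begin{lemma}\label{lem:tournament}
Let $m^{-2}\le t\le1$, $A=\{x\mid\pi(x)\ge t\}$, and $b=1+\ln(2/t)$. Let $\deg(y)=\lambda\{x\in A\mid x\text{ traps }y\}$.
\begin{enumerate}
\item In each generic pair of points of $A$, at least one traps the other.
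\item For $Y\subseteq A$, the pairs $(x,y)\in Y^2$ in which $x$ traps $y$ have measure at least $\lambda(Y)^2/2$. The triples $(x,x',y)\in Y^3$ in which both $x$ and $x'$ trap $y$ have measure at least $\lambda(Y)^3/4$.
\item We have $\lambda(B_x)\le b$ for $x\in A$, $\lambda(A)\le2b$, and $\lambda\{y\in A\mid\deg(y)<d\}\le2d$ for each $d>0$.
\end{enumerate}
\end{lemma}

\begin{proofs}
Points with the same name trap each other. If the names differ and neither point traps the other, the witnesses $y'\notin B_x$ and $x'\notin B_y$ contradict Lemma~\ref{lem:conflict}, by the triangle inequality. Part~2 follows from part~1 and the Cauchy--Schwarz inequality. Part~3 follows from Lemma~\ref{lem:block} and from part~2, applied to $A$ and to $\{y\in A\mid\deg(y)<d\}$.
\end{proofs}

\subsection{Proving That One Voter Stands Out}\label{sec:geometry}

Fix $t$, $A$, and $b$ as in Lemma~\ref{lem:tournament}, and fix $\eta\in(0,1)$. In this section a \emph{constant} is a positive number that depends only on $t$, $\eta$, and $\Gamma$. We write $u\lesssim v$ if $u$ is at most a constant times $v$. Thus $\lambda(A)\lesssim1$, and $\lambda(B_x)\lesssim1$ for $x\in A$.

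Each voter $i$ has two \emph{ends}. For an end $e$ of $i$, let $y^e$ be the distance of $y_i$ from that end, namely $y_i$ or $1-y_i$. Let $\alpha(a)=\lambda\{y\in A\mid y_0=a\}$. Our goal is the following.

\begin{theorem}\label{thm:geometry}
There is a constant $K_1$ such that, for some end $e$,
\[
\lambda\{y\in A\mid y^e>\exp(K_1L)\,\alpha(y_0)\}\le\eta.
\]
\end{theorem}

Informally, if a candidate's winning positions are rare, then nearly all of their rarity comes from being extreme for this one voter. We need four lemmas.

\subsubsection{Trapped Sets Have Little Local Structure}

An \emph{$x$-grid of mesh $\Lambda$} cuts $(0,1)$, for each voter $i$, into finitely many intervals of length at most $\Lambda$, with $x_i$ among the cut points. For a set $Y$ of positive measure, let $P_Y$ be $\lambda$ restricted to $Y$ and normalized.

Given an ordering of the voters and $y\sim P_Y$, let $h_i$ be the conditional density of $y_i$, given $y_0$ and the coordinates that precede $i$. Its \emph{flattening} $\bar h_i$ gives each grid interval the same mass as $h_i$ does, and is proportional to $g_{y_0,i}$ on that interval.

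\begin{lemma}\label{lem:cells}
Suppose that $x\in A$ traps every point of $Y$, and that $\lambda(Y)>0$. For each $x$-grid of mesh $\Lambda$ and each ordering of the voters,
\[
\lambda(Y)\sum_{i=1}^n\E\,\KL(h_i\,\|\,\bar h_i)\lesssim1+\Lambda L.
\]
\end{lemma}

\begin{proofs}
A \emph{cell} $Q$ is specified by a name and one grid interval for each voter. The measure $P_Q$ is the image of the standard Gaussian measure under a coordinatewise increasing map $z\mapsto y$. If $J$ is the cell's $i$th interval, then $dy_i/dz_i\le\Gamma^2|J|\varphi(z_i)$.

As $y_i$ moves within $J$, two of the three lengths determined by $x_i$ and $y_i$ change. They are at least $\Gamma^{-2}|J|\Phi(z_i)$ and $\Gamma^{-2}|J|(1-\Phi(z_i))$, respectively. So the vector of square roots of the lengths has squared speed at most
\[
\frac{\Gamma^6|J|\,\varphi(z_i)^2}{4\Phi(z_i)(1-\Phi(z_i))}\le\frac{\Gamma^6\Lambda}{4}.
\]
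(The inequality $\varphi^2\le\Phi(1-\Phi)$ is Cauchy--Schwarz for the covariance of a standard normal variable and the indicator of a half-line.) Therefore $B_x$ contains the $u$-neighborhood of $Y\cap Q$ in these Gaussian coordinates, where $u=\rho/(\Gamma^3\sqrt\Lambda)$.

For $y$ in the cell $Q$, let $r=\lambda(Y\cap Q)/\lambda(Q)$ and $\gamma=\ln\bigl(\Phi(\Phi^{-1}(r)+u)/r\bigr)\ge0$. Gaussian isoperimetry, summed over the cells, gives
\[
\int_Y\exp(\gamma)\,d\lambda\le\lambda(B_x)\le b.
\]
We claim that $\ln(1/r)\lesssim(1+u^{-2})\exp(\gamma)$. This is clear if $r\ge1/2$. Otherwise $r=\Phi(-v)$ with $v>0$, and $\ln(1/r)\lesssim1+v^2$. Since $\varphi(\tau)/\Phi(-\tau)\ge\max(\tau,0)$,
\[
\gamma=\int_{v-u}^{v}\frac{\varphi(\tau)}{\Phi(-\tau)}\,d\tau\ge\frac{v\min(u,v)}2.
\]
So $v^2\le2\gamma+4\gamma^2/u^2$, which proves the claim. We conclude that $\int_Y\ln(1/r)\,d\lambda\lesssim1+\Lambda L$.

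It remains to show that $\sum_i\E\,\KL(h_i\|\bar h_i)\le\E\ln(1/r)$. Condition on the name $a$. Then $\E\ln(1/r)$ is the relative entropy of $y$ minus the relative entropy of its cell, both taken with respect to $\mu_a$. By the chain rule, the former equals $\sum_i\E\,\KL(h_i\|g_{a,i})$. By the chain rule and convexity, the latter is at most $\sum_i\E\,\KL(\bar h_i\|g_{a,i})$, since the earlier coordinates determine the earlier intervals. Finally,
\begin{equation}\label{eq:split}
\KL(h_i\|g_{a,i})=\KL(h_i\|\bar h_i)+\KL(\bar h_i\|g_{a,i}),
\end{equation}
and the lemma follows.
\end{proofs}

A density may be flat on both sides of one cut and still be far from the reference density. Two well-separated cuts rule this out.

\begin{lemma}\label{lem:cuts}
Let $h$ and $g>0$ be probability densities on $(0,1)$, and let $0<p<q<1$ and $\int_p^qg\ge\theta>0$. Let $h^p$ and $h^q$ be the flattenings of $h$, relative to $g$, for the single cuts $p$ and $q$. Then
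\[
\KL(h\|g)\le\frac{24}{\theta}\bigl(\KL(h\|h^p)+\KL(h\|h^q)\bigr).
\]
\end{lemma}

\begin{proofs}
Let $H$ be the sum in parentheses, let $f=h/g$, and let $\Delta(f,u)=f\ln(f/u)-f+u$. Recall that $\Delta(f,u)\ge(\sqrt f-\sqrt u)^2$. Let $u$ be the value of $h^q/g$ on $(0,q)$, and let $v$ be the value of $h^p/g$ on $(p,1)$. Then
\[
\int_0^q\Delta(f,u)\,g+\int_p^1\Delta(f,v)\,g\le H.
\]
Restricting both integrals to $(p,q)$ gives $\theta(\sqrt u-\sqrt v)^2\le2H$.

Let $U=\max(u,v)$. For $u'\in\{u,v\}$ we have
\[
\Delta(f,U)\le8\Delta(f,u')+8(\sqrt u-\sqrt v)^2.
\]
Indeed, if $f\ge U$ then $\Delta(f,U)\le\Delta(f,u')$. If $f<U$ then $\Delta(f,U)\le(f-U)^2/U\le4(\sqrt f-\sqrt U)^2$, and the triangle inequality applies. Integrating, we get $\int\Delta(f,U)\,g\le8H+16H/\theta$. The left side equals $\KL(h\|g)+U-1-\ln U$, which is at least $\KL(h\|g)$.
\end{proofs}

\subsubsection{Few Coordinates Are Concentrated}

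\begin{lemma}\label{lem:few}
There is a constant $\kappa_1$ such that for each $p\in(0,1]$ and each integer $M\ge1$, the number of voters $i$ for whom some interval $W$ satisfies
\[
|W|\le\kappa_1p^6/M\quad\text{and}\quad\lambda\{y\in A\mid y_i\in W\}\ge p
\]
is $\lesssim p^{-12}(1+L/M)$.
\end{lemma}

\begin{proofs}
For $x,x'\in A$, possibly equal, let $Y=Y(x,x')$ be the set of points of $A$ trapped by both. Use the $x$-grid whose cut points for voter $i$ are $x_i$ and the multiples of $1/M$. Let $\beta_i(x,x')$ be $\lambda(Y)$ times the expected total variation distance between $h_i$ and $\bar h_i$, or $0$ if $\lambda(Y)=0$. Lemma~\ref{lem:cells} and Pinsker's inequality give $\sum_i\beta_i(x,x')^2\lesssim1+L/M$. So the numbers
\[
\beta_i=\iint_{A^2}\beta_i(x,x')\,d\lambda(x)\,d\lambda(x')+\int_A\beta_i(x,x)\,d\lambda(x)
\]
satisfy $\sum_i\beta_i^2\lesssim1+L/M$. It suffices to show that $p^6\lesssim\beta_i$ for each voter $i$ counted in the lemma.

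Fix such an $i$, and write $\lambda_Y(U)=\lambda\{y\in Y\mid y_i\in U\}$. By the definition of flattening, each subinterval $U$ of a grid interval $J$ satisfies
\begin{equation}\label{eq:flat}
\Gamma^{-2}\frac{|U|}{|J|}\lambda_Y(J)-\beta_i(x,x')\le\lambda_Y(U)\le\Gamma^{2}\frac{|U|}{|J|}\lambda_Y(J)+\beta_i(x,x').
\end{equation}

Let $\xi=\kappa_1p^6$, where $\kappa_1\le1/3$ is chosen below. After shrinking $W$, we may assume that it lies between consecutive multiples $l$ and $l+1/M$ of $1/M$, and that $A_W=\{y\in A\mid y_i\in W\}$ has measure at least $p/2$. By left--right symmetry, we may also assume that $W$ is at distance at least $1/(3M)$ from $l+1/M$. For $x\in A_W$, inequality~(\ref{eq:flat}) with $J=(x_i,l+1/M)$ then gives
\begin{equation}\label{eq:right}
\lambda\{y\in Y(x,x')\cap A_W\mid y_i>x_i\}\lesssim\xi+\beta_i(x,x').
\end{equation}

Let $\tau\in(0,1)$. Call $x,y\in A_W$ \emph{close} if the smaller of $x_i-l$ and $y_i-l$ is at least $1-\tau$ times the larger. By~(\ref{eq:right}), and by~(\ref{eq:flat}) with $J=(l,x_i)$, the points that are close to $x$ and trapped by $x$ have measure $\lesssim\xi+\tau+\beta_i(x,x)$. Since in almost every pair one point traps the other, the close pairs have measure $\lesssim\xi+\tau+\beta_i$.

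Now let $x,x'\in A_W$ not be close, with $x'_i<x_i$. The interval $U=(x'_i,x_i)$ lies in $W$. So~(\ref{eq:right}), with $x$ and $x'$ exchanged, gives $\lambda_Y(U)\lesssim\xi+\beta_i(x',x)$. Also, $U$ is at least a $\tau$ fraction of $J=(l,x_i)$. The lower bound in~(\ref{eq:flat}), together with~(\ref{eq:right}), yields
\[
\lambda(Y(x,x')\cap A_W)\lesssim\frac{\xi+\beta_i(x,x')+\beta_i(x',x)}{\tau}.
\]

Integrate over all $(x,x')\in A_W^2$, using the bound $\lambda(Y(x,x'))\le b$ for close pairs. By part~2 of Lemma~\ref{lem:tournament},
\[
\frac{p^3}{32}\le K_2\Bigl(\tau+\frac{\xi+\beta_i}{\tau}\Bigr)
\]
for a constant $K_2\ge1$ that does not depend on $\kappa_1$. Taking $\tau=p^3/(64K_2)$ gives $\xi+\beta_i\ge\tau^2$. With $\kappa_1=\frac12(64K_2)^{-2}$, we get $\beta_i\ge\kappa_1p^6$.
\end{proofs}

\subsubsection{At Most One End Is Heavy}

\begin{lemma}\label{lem:one}
There is a constant $\kappa_2\le1$ such that for each $p\in(0,1]$, at most one end $e$ satisfies $\lambda\{y\in A\mid y^e\le\kappa_2p^8\rho^2\}\ge p$.
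\end{lemma}

\begin{proofs}
We will repeatedly use the following \emph{sliding} argument. Let $x\in A$ trap every point of $Y$, and fix a voter $i$. Suppose that on each line in direction $i$, the section of $Y$ lies in an interval $J$ with $|J|\le\sigma$ and $x_i\notin J$, and fills at most a $\theta$ fraction of $J$. Then $\lambda(Y)\lesssim\theta$. Indeed, since $(\sqrt\ell-\sqrt{\ell'})^2\le|\ell-\ell'|$, moving $y_i$ within $J$ moves the pair $(x,y)$ a distance of at most $\sqrt{2\sigma}<\rho$. So on each line that meets $Y$, the set $B_x$ contains all of $J$. Fubini's theorem gives $\lambda(Y)\le\Gamma^2\theta b$.

Let $e\ne f$ be ends, let $0<v\le\sigma/2$, and let $Z=\{y\in A\mid y^e\le v,\ y^f\le v\}$. We first show that
\begin{equation}\label{eq:corner}
\lambda(Z)\lesssim(v/\sigma)^{1/6}.
\end{equation}
We may assume that $\lambda(Z)>0$, so $e$ and $f$ belong to different voters. By sliding $y^e$ in $(x^e,\sigma)$, each $x\in Z$ traps only measure $\lesssim v/\sigma$ of the points $y\in Z$ with $y^e>x^e$. The same holds for $f$. Call two points of $Z$ \emph{discordant} if their $e$-values and their $f$-values are oppositely ordered. Whichever of the two is trapped has the larger value at one of the two ends. So the discordant pairs have measure $\lesssim v/\sigma$.

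Cut $(0,v]$ into consecutive intervals $E_1,\dots,E_T$, each containing the $e$-values of a $1/T$ fraction of $Z$. Do the same for $f$. Each point of $Z$ now has an $e$-index and an $f$-index. For each $k$, consider the points whose $e$-index is at most $k$ and whose $f$-index is not, and the points for which the reverse holds. These two sets have equal measure, and every pair with one point from each is discordant. So each set has measure $\lesssim\sqrt{v/\sigma}$. Hence the two indices agree outside a set of measure $\lesssim T\sqrt{v/\sigma}$.

Fix $x\in Z$, and consider the points $y\in Z$ that it traps, whose indices agree, and for which $y^e<x^e$. At most $\sqrt T$ of the intervals $E_k\cap(0,x^e)$ have length at least $x^e/\sqrt T$. They account for measure at most $\lambda(Z)/\sqrt T$. For the remaining points, $y^f$ determines $k$, and so confines $y^e$ to a $1/\sqrt T$ fraction of $(0,x^e)$. By sliding, these points have measure $\lesssim1/\sqrt T$. In all, $x$ traps measure
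\[
\lesssim v/\sigma+T\sqrt{v/\sigma}+1/\sqrt T
\]
of $Z$. By part~2 of Lemma~\ref{lem:tournament}, $\lambda(Z)$ obeys the same bound. Taking $T=\lceil(\sigma/v)^{1/3}\rceil$ proves~(\ref{eq:corner}).

Now let $v$ be a small enough constant times $p^6\sigma$ that $\lambda(Z)\le p/2$. Let $w<v$, and suppose that $\{y\in A\mid y^e\le w\}$ and $\{y\in A\mid y^f\le w\}$ both have measure at least $p$. Remove $Z$ from them to get sets $A_e$ and $A_f$ of measure at least $p/2$. Each $x\in A_e$ has $x^f>v$. So, by sliding $y^f$ in $(0,v)$, it traps measure $\lesssim w/v$ of $A_f$. The same holds with $e$ and $f$ exchanged. In almost every pair in $A_e\times A_f$ one point traps the other, so $p^2\lesssim w/v$. This fails for $w=\kappa_2p^8\rho^2$ if $\kappa_2$ is small enough.
\end{proofs}

\subsubsection{Combining the Lemmas}

\begin{proofs}[Proof of Theorem~\ref{thm:geometry}]
Let $d=\eta/8$, $p_0=d^2/(4b)$, and $w_0=\kappa_1p_0^6$. Let $I$ be the set of voters counted by Lemma~\ref{lem:few} for $p=p_0$ and $M=1$, and let $I^c$ be the set of other voters. Then $\|I\|\lesssim L$, and for $j\in I^c$,
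\begin{equation}\label{eq:apart}
(\lambda\times\lambda)\{(x,x')\in A^2\mid|x_j-x'_j|<w_0/2\}\le2bp_0=d^2/2.
\end{equation}

Apply Lemma~\ref{lem:one} with $p=\eta/(8\|I\|+8)$, and put $w=\kappa_2p^8\rho^2$. Note that $\ln(1/w)\lesssim\ln L$. Let $e$ be the exceptional end of that lemma if there is one, and any end otherwise.

Suppose that, for some number $R_1$, the set $\{y\in A\mid y^e>R_1\alpha(y_0)\}$ has measure more than $\eta$. We show that $\ln R_1\lesssim L$, which proves the theorem. Remove from this set the points with $\deg(y)<d$, and the points with $y^f\le w$ for some end $f\ne e$ of a voter in $I$. Each removal costs at most $\eta/4$. Call the remainder $A^+$, so that $\lambda(A^+)\ge\eta/2$, and let $P^+=P_{A^+}$.

\medskip\noindent{\bf Step 1: The voters outside $I$ carry little information.}
For a distribution $P$ on points and for $J\subseteq I^c$, let $F(P,J)$ be the expected relative entropy of $(y_j)_{j\in J}$, given $y_0$ and $(y_i)_{i\in I}$, with respect to $\prod_{j\in J}g_{y_0,j}$. All our distributions have bounded densities, so this is finite. We use three facts.
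\begin{itemize}
\item[(a)] $F(P,J)$ is convex in $P$.
\item[(b)] If $P\ge\theta P'$, then $\theta F(P',J)\le F(P,J)+\ln2$.
\item[(c)] There are numbers $F_j\ge0$ whose sum is $F^+=F(P^+,I^c)$, such that $F(P^+,J)\le\sum_{j\in J}F_j$ for every $J\subseteq I^c$.
\end{itemize}
For (a) and (b), observe that for a mixture, the average of $F$ over the components exceeds $F$ of the mixture by a conditional mutual information between the component's label and $(y_j)_{j\in J}$. This is nonnegative, and it is at most $\ln2$ when there are two components. For (c), let the $F_j$ be the terms of the chain rule for $F^+$, and note that conditioning on fewer coordinates cannot increase a term. (This is the argument behind Shearer's lemma~\cite{CGFS}.)

For $\omega=(x,x')\in A^2$, let $Y_\omega$ be the set of points of $A^+$ trapped by both $x$ and $x'$. Let $\theta_\omega=P^+(Y_\omega)$, $P_\omega=P_{Y_\omega}$, and $J_\omega=\{j\in I^c\mid|x_j-x'_j|<w_0/2\}$. Terms with $\theta_\omega=0$ are read as zero.

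Order the voters with $I$ first, then $J_\omega$, and then the rest. Apply Lemma~\ref{lem:cells} to $Y_\omega$ twice, once for the grid cut only at $x$ and once for the grid cut only at $x'$. For each voter in the last group, Lemma~\ref{lem:cuts} applies with $\theta=w_0/(2\Gamma)$. By the chain rule,
\begin{equation}\label{eq:good}
\theta_\omega\bigl(F(P_\omega,I^c)-F(P_\omega,J_\omega)\bigr)\lesssim L.
\end{equation}
We integrate this over $\omega\in A^2$, a set of measure at most $4b^2$. By (b), (c), and~(\ref{eq:apart}),
\[
\int\theta_\omega F(P_\omega,J_\omega)\,d\omega\le\frac{d^2}{2}F^++4b^2\ln2.
\]
On the other hand, the measure $\int\theta_\omega P_\omega\,d\omega$ has density $\deg(y)^2\ge d^2$ with respect to $P^+$, and total mass at most $4b^2$. Applying (a) and then (b) to its normalization gives
\[
\int\theta_\omega F(P_\omega,I^c)\,d\omega\ge d^2F^+-4b^2\ln2.
\]
Together with~(\ref{eq:good}), these bounds show that $F^+\lesssim L$.

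\medskip\noindent{\bf Step 2: The voters in $I$ carry information only by being extreme.}
Since $\deg\ge d$ on $A^+$, some $x\in A$ traps a set $Y\subseteq A^+$ with $P^+(Y)\ge d/(2b)$. From now on, expectations are over $y\sim P_Y$. By (b) and Step~1, $F(P_Y,I^c)\lesssim L$.

Given the name $a$, the density of $P_Y$ with respect to $\mu_a$ is at least $1/\alpha(a)$ on $Y$. Ordering the voters with $I$ first, we get from the chain rule that
\[
\E\ln\frac1{\alpha(y_0)}\le\sum_{i\in I}\E\,\KL(h_i\|g_{y_0,i})+F(P_Y,I^c).
\]
Split each term of the sum as in~(\ref{eq:split}), using the grid cut only at $x$. By Lemma~\ref{lem:cells}, the first parts sum to $\lesssim L$. Let $\edge(u)=\min(u,1-u)$. The grid interval containing $y_i$ reaches $0$ or $1$, so its $g_{y_0,i}$-mass is at least $\edge(y_i)/\Gamma$. Hence $\E\,\KL(\bar h_i\|g_{y_0,i})\le\E\ln(\Gamma/\edge(y_i))$. As $\|I\|\lesssim L$, we obtain
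\begin{equation}\label{eq:edges}
\E\ln\frac1{\alpha(y_0)}-\sum_{i\in I}\E\ln\frac1{\edge(y_i)}\lesssim L.
\end{equation}

\medskip\noindent{\bf Step 3: Only the end $e$ matters.}
For $y\in A^+$ and $i\in I$, if $\edge(y_i)\le w$ then $e$ is an end of $i$ and $\edge(y_i)=y^e$. Therefore
\begin{equation}\label{eq:dyadic}
\sum_{i\in I}\E\ln\frac1{\edge(y_i)}\le\E\ln\frac1{y^e}+\|I\|+\sum_{1\le j\le\log_2(1/w)}\ \sum_{i\in I}P_Y\{\edge(y_i)\le2^{-j}\}.
\end{equation}
Once $j$ exceeds a constant, we have $2^{-j}\le\kappa_1j^{-12}/2^{\lfloor j/2\rfloor}$. For such $j$, apply Lemma~\ref{lem:few} with $p=j^{-2}$ and $M=2^{\lfloor j/2\rfloor}$. Since $P_Y$ is at most a constant times the restriction of $\lambda$ to $A$, the inner sum in~(\ref{eq:dyadic}) is
\[
\lesssim\|I\|\,j^{-2}+j^{24}(1+2^{-j/2}L).
\]
For the boundedly many smaller $j$ it is at most $\|I\|$. So the double sum is $\lesssim L+(\ln L)^{25}\lesssim L$. Now~(\ref{eq:edges}) and~(\ref{eq:dyadic}) give $\E\ln(y^e/\alpha(y_0))\lesssim L$. But $y^e/\alpha(y_0)>R_1$ on $Y$, and so $\ln R_1\lesssim L$.
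\end{proofs}

\subsection{Proving the Main Theorem and Its Corollaries}

\begin{proofs}[Proof of Theorem~\ref{thm:main}]
Let $\eta=\varepsilon/8$, and choose $t\in(0,1)$ such that $\int_0^t2(1+\ln(2/r))\,dr\le\eta$. Constants now depend only on $\varepsilon$ and $\Gamma$.

If $m\le R$, take $N=C$ and any screened dictatorship with shortlist $C$. Otherwise $m>\exp(K)$ and $\delta^2>K/\ln m$. For $K$ large enough, this implies~(\ref{eq:large}), $1/m\le\eta$, and $t\ge m^{-2}$. Let $A$ and $b$ be as in Lemma~\ref{lem:tournament}. By~(\ref{eq:density}) and part~3 of that lemma, the probability of a secure winner whose point is outside $A$ is at most
\[
\int_0^t\lambda\{\pi\ge r\}\,dr\le m\cdot m^{-2}+\int_0^t2(1+\ln(2/r))\,dr\le2\eta.
\]

\medskip\noindent{\bf The favorites.}
Let $e$ be the end given by Theorem~\ref{thm:geometry}, let $i$ be its voter, and let $R_1=\exp(K_1L)$. Put $w=\zeta\sigma/s$ for a small constant $\zeta\le1/(2\Gamma)$, and define
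\[
N=\{a\in C\mid\alpha(a)>w/R_1\},\qquad A^*=\{y\in A\mid y^e\le w\}.
\]
Then $\|N\|\le2bR_1/w\le s\exp(K/\delta^2)$ for $K$ large enough. By Theorem~\ref{thm:geometry}, the points of $A-A^*$ with names outside $N$ have measure at most $\eta$. So by~(\ref{eq:density}),
\begin{equation}\label{eq:reduce}
\Pr[\text{there is a secure winner outside }N\text{ whose point is not in }A^*]\le3\eta.
\end{equation}

\medskip\noindent{\bf The shortlist.}
Say that a point \emph{passes} if it agrees with some point of $A^*$ in its name and in every coordinate other than $i$. The passing points form a Borel set, since $A^*$ is a countable union of compact sets. Let $S$ be the set of candidates whose points pass. It does not depend on voter $i$'s positions. If $S\ne\emptyset$, let $z$ be the point of the member of $S$ nearest the end $e$.

A secure winner whose point $x$ lies in $A^*$ belongs to $S$. So either $x=z$, or $z^e<x^e\le w$. We show that the second case is unlikely. By Lemma~\ref{lem:block}, it occurs together with $z\in B_x$ with probability at most $\int\pi\,d\lambda/m\le\eta$. If it occurs with $z\notin B_x$, then almost surely $x$ lies in
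\[
G_z=\{x\in A^*\mid(x,z)\text{ is generic},\ x^e>z^e,\ z\notin B_x\}.
\]

We claim that $\lambda(G_z)\lesssim w/\sigma$ for each passing point $z$ with $z^e\le w$. Choose $y\in A^*$ that agrees with $z$ outside coordinate $i$. Let $x\in G_z$, and note that $x_0\ne y_0$ because $z\notin B_x$. Let $x'$ be obtained from $x$ by changing $x^e$ to any value in $(w,\sigma)$. The pairs $(x,z)$ and $(x',y)$ are similar. They differ only in coordinate $i$, where each of the three lengths changes by at most $\sigma$. So their distance is at most $\sqrt{3\sigma}<\rho$, and Lemma~\ref{lem:conflict} gives $x'\in B_y$. By Fubini's theorem, $\lambda(G_z)\le\Gamma^2\frac{w}{\sigma-w}\lambda(B_y)$, as claimed.

Now condition on $z$, where $z^e\le w$. The other candidates remain independent. Each is conditioned only on not both passing and being nearer to $e$ than $z$ is, an event of probability at least $1-\Gamma w\ge1/2$. So the probability that one of their points lies in $G_z$ is at most $2\lambda(G_z)$. This is at most $\eta$ if $\zeta$ is small enough.

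Since $S$ is independent of voter $i$'s positions, the probability that $\|S\|<s$ and some member of $S$ is within $w$ of $e$ is at most $s\Gamma w$. This too is at most $\eta$ for small $\zeta$. Replace $S$ by $C$ whenever $\|S\|<s$. Adding the error terms to~(\ref{eq:reduce}), we find that except with probability $6\eta\le\varepsilon$, any secure winner outside $N$ is the member of $S$ nearest $e$.

So far $S$ depends on the other voters' positions, whereas a shortlist may depend only on their ballots. Given those ballots, $S$ is independent of voter $i$'s ballot. For each list of the other ballots, fix the set of size at least $s$ that minimizes the conditional probability of failure. This does not increase the overall probability of failure, and it defines the required screened dictatorship.
\end{proofs}

\begin{proofs}[Proof of Corollary~\ref{cor:neutral}]
Let $K'$ be the constant of Theorem~\ref{thm:main} for $\varepsilon/2$ and $\Gamma=1$, and let $K=K'+\ln(2/\varepsilon)$. Apply that theorem with $s=m/R$. Then $\|N\|\le s\exp(K'/\delta^2)\le\varepsilon m/2$. By neutrality, each candidate is the secure winner with probability at most $1/m$. So a member of $N$ is the secure winner with probability at most $\varepsilon/2$.
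\end{proofs}

\begin{proofs}[Proof of Corollary~\ref{cor:anonymous}]
Follow the proof of Theorem~\ref{thm:main} with $s=1$, taking $\zeta$ so small that $w\le\kappa_2\eta^8\rho^2$. Both $A$ and $\lambda$ are invariant under permutations of the voters. So if $\lambda(A^*)\ge\eta$, the corresponding end of a second voter has the same property, contrary to Lemma~\ref{lem:one}. Hence $\lambda(A^*)<\eta$. By~(\ref{eq:density}) and~(\ref{eq:reduce}), there is a secure winner outside $N$ with probability at most $4\eta\le\varepsilon$.
\end{proofs}

\subsection{Proving Optimality}

One construction yields both systems of Theorem~\ref{thm:tight}. It screens each candidate by a median of head-to-head results, which a few deletions can move only slightly.

\begin{construction}\label{con:median}
Fix a rational $z>0$. The system uses $k$ screening voters and a priority order on the candidates. In the anonymous version, all voters screen and the priority order is the alphabetical one. In the neutral version, voters $2,\dots,n$ screen and the priority order is voter~1's ballot.

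Let $M(a,a')$ be the number of screening voters who prefer $a'$ to $a$. Candidate $a$ \emph{qualifies} if
\[
M(a,a')\le k/2-z\sqrt{k/12}
\]
for at least half of the other candidates $a'$ in the election. The first qualifying candidate in the priority order is the unique winner. If nobody qualifies, all candidates tie.
\end{construction}

\begin{proofs}[Proof of Theorem~\ref{thm:tight}]
Let $\kappa=\varepsilon^2/160000$, and use Construction~\ref{con:median} with $\varepsilon/(200\delta)\le z\le\varepsilon/(100\delta)$. Both versions run in polynomial time. Let $q=\Phi(-z)$. Then $q\le\exp(-z^2/2)\le R_0^{-2}$ and $R_0\ge1/\kappa\ge8/\varepsilon^2$.

Let $r_a$ be the fraction of opponents against whom $a$ meets the threshold. With sums running over the screening voters, let $Z_a=(k/2-\sum_jX_{a,j})/\sqrt{k/12}$. Given $X_a$, the numbers $M(a,a')$ are independent for different $a'$. Each is a sum of independent Bernoulli variables, with mean $\sum_jX_{a,j}$ and variance $\sum_jX_{a,j}(1-X_{a,j})$. This variance divided by $k$ tends to $1/6$ in probability. By the Berry--Esseen theorem and Chebyshev's inequality,
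\[
r_a-\Phi\bigl((Z_a-z)/\sqrt2\bigr)\to0
\]
in probability as $m,n\to\infty$. The $Z_a$ are independent of each other and of the priority order, and they are asymptotically standard normal. In particular, a given candidate qualifies with probability tending to $q$.

Deleting at most $\delta m$ candidates changes each remaining $r_a$ by at most $\delta m/(m-1)\le2\delta$. So $a$ is secure if $r_a>1/2+2\delta$ and every candidate $a'$ of higher priority has $r_{a'}<1/2-2\delta$. Since $\delta\le1/20$, we have $\Phi(8\delta/\sqrt2)>1/2+2\delta$. In a sequence of independent standard normal variables, the first one to exceed $z-8\delta$ also exceeds $z+8\delta$ with probability
\[
\frac{\Phi(-z-8\delta)}{\Phi(-z+8\delta)}\ge1-16\delta(z+2)\ge1-\frac\varepsilon4.
\]
Here we used that $\varphi(v)/\Phi(-v)\le z+2$ for $v\le z+1$. Choose $T$ so large that one of the first $T$ variables exceeds $z-8\delta$ with probability at least $1-\varepsilon/4$. Applying the convergence above to the first $T$ candidates in the priority order shows that, for large $m$ and $n$, there is a secure winner with probability at least $1-\varepsilon$.

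For part~1, a unique winner must qualify, and for large $m$ and $n$ each candidate does so with probability at most $2q\le1/R_0$.

For part~2, take a screened dictatorship of size $m/R_0$ with dictator $i$. The expected rank of its choice, counted from the relevant end of $i$'s ballot, is at most $R_0$. So that rank exceeds $2R_0/\varepsilon$ with probability at most $\varepsilon/2$. Given $i$'s ballot, each candidate still qualifies with probability at most $2q$ for large $m$ and $n$. For $i=1$ this holds by independence. For $i\ne1$, omitting $i$'s ballot from the counts $M(a,a')$ only makes qualifying easier, and it leaves the limit $q$ unchanged. Hence the choice is the system's unique winner with probability at most $\varepsilon/2+4qR_0/\varepsilon\le\varepsilon$.
\end{proofs}

\section{Conclusions}

We studied which winners a ranked voting system can protect from a chair who deletes a $\delta$ fraction of the candidates. In smooth cultures, up to an arbitrarily small probability, they are a set of favorites fixed in advance and the choices of one screened dictator. The quantity that governs both is $\exp(\Theta(1/\delta^2))$. Neutrality removes the favorites under impartial culture, and anonymity removes the dictator when there are several identically distributed voters.

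Our results have three limitations. They concern the existence of a successful deletion, and we give no algorithm for finding one. The constant $K$ has not been optimized, so the bounds are informative only when there are very many candidates. Finally, the proof uses the independence of all positions, and we do not know which correlated cultures admit a similar description.

\end{document}
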